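# The complexity of iterated belief updating

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fagin and Halpern showed that their conditional belief has a closed form and is again a belief function, so that it can be applied to one observation after another. We determine the complexity of doing so. The input is a belief function on a finite set, given by its focal sets and their rational masses in binary, and a sequence of observations whose intersection has positive belief. We prove that comparing the final belief with a given number is PSPACE-complete, as is deciding whether two given orders of the observations yield the same belief function. For every fixed $0<\eta<1/2$, distinguishing a final belief of at most $\eta$ from one of at least $1-\eta$ is #P-hard under Turing reductions. If the prior is available only through its values, this distinction requires $2^{\Omega(k)}$ of them for $k$ observations in the worst case. Conditioning once on the intersection requires two.

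## 1 Introduction

What does it cost to update one's beliefs several times in a row? For a probability function, the cost is essentially that of one update, since conditioning on $B_1,\ldots,B_k$ in turn amounts to conditioning on their intersection. The same holds for a belief function updated by Dempster's rule of conditioning [Dem67, Sha76].

Fagin and Halpern [FH90] proposed a different rule, in which $Bel(A|B)$ is the infimum of $Pr(A|B)$ over the probability functions consistent with $Bel$. They showed that $Bel(A|B)$ can be computed from two values of $Bel$, and that $Bel(\cdot|B)$ is a belief function (see also [Jaf92, SW92]). These results suggest a simple policy for an agent: keep a belief function, and replace it by its conditional whenever something is observed. Fagin and Halpern point out that this policy loses information, so that its outcome can depend on the order of the observations. One might still hope that the outcome is easy to compute, perhaps by an extension of the closed form, or that we can at least recognize when the order matters.

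We show that, for explicitly listed rational mass functions, both tasks are PSPACE-complete. Even telling a final belief close to 0 from one close to 1 is #P-hard, and it takes exponentially many values of $Bel$ if these are our only access to the prior. Yet $Bel(A|B_1\cap\cdots\cap B_k)$, the bound that loses no information along the way, is computable in polynomial time.

The failure of commutativity is discussed in [FH90, Jaf92, GH98], and Chrisman [Chr95] developed a richer representation that avoids it. Algorithms for a single conditional are given in [PPMS17]. The closest hardness results that we know of concern models assembled from many components: Dempster's rule of combination is #P-complete [Orp90], and conditional inference is NP-hard in credal trees under strong independence [MCBA13]. Here there is just one mass function, written out in full. We know of no earlier lower bound on the complexity of iterating the Fagin–Halpern rule.

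Section 2 treats exact computation and the order of observations. Section 3 treats approximation, and Section 4 discusses the scope of the results. The main construction is carried out in the appendix.

## 2 Updating more than once

A *mass function* on a finite set $S$ assigns nonnegative numbers $m(C)$, with sum 1, to the nonempty subsets of $S$. The sets of positive mass are *focal*. The associated belief function is $Bel(A)=\sum_{C\subseteq A}m(C)$. Put
$$g(x,y)=\frac{x}{1+x-y}.$$
The results that we need from [FH90, Theorems 2.2 and 2.3] say that if $Bel(B)>0$, then
$$Bel(A|B)=g\big(Bel(A\cap B),\,Bel(A\cup\overline B)\big),\tag{1}$$
and that $Bel(\cdot|B)$ is a belief function.

The function $g$ is strictly increasing in each argument on $(0,1)^2$. Wherever it is defined with $0\le x\le y\le1$, we have $x\le g(x,y)\le y$. It is often convenient to use the *odds* $\mathrm{od}(x)=x/(1-x)$, for which
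$$\mathrm{od}(g(x,y))=\frac{x}{1-y}=x\,(1+\mathrm{od}(y)).\tag{2}$$

Call a sequence $\mathbf B=(B_1,\ldots,B_k)$ *admissible* if $Bel(B_1\cap\cdots\cap B_k)>0$. Define
$$Bel_0=Bel,\qquad Bel_j=Bel_{j-1}(\cdot|B_j),\qquad Bel_{\mathbf B}=Bel_k.$$
By (1), the belief in the intersection never decreases, so every step is defined.

**Example:** Let $S=\{a,b,1,\ldots,k\}$, and give mass $1/3$ to each of $\{a\}$, $\{a,b\}$, and $\{a,1,\ldots,k\}$. An agent who learns at once that $1,\ldots,k$ are all impossible has belief $1/2$ in $\{a\}$. If these points are ruled out one at a time, then by (2) her final odds are obtained by applying $o\mapsto(1+o)/3$ to the number 2 a total of $k$ times. For $k=2$ her belief is $2/5$. Thus observing $S\setminus\{1\}$ and then $\{a,b\}$ gives $2/5$, while the reverse order gives $1/2$. ∎

We say that $Bel$ is given *explicitly* if we are given the elements of $S$, the focal sets, and their masses as fractions in binary.

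**Theorem 2.1:** *Given $Bel$ explicitly, an admissible sequence $\mathbf B$, a set $A$, and a rational $q$, it is PSPACE-complete to decide whether $Bel_{\mathbf B}(A)>q$, and also to decide whether $Bel_{\mathbf B}(A)=q$. This holds even if each observation rules out one further point, two points remain at the end, and $A$ is a singleton.*

**Theorem 2.2:** *Given $Bel$ explicitly, an admissible sequence $\mathbf B$, and a reordering $\mathbf B'$ of it, it is PSPACE-complete to decide whether $Bel_{\mathbf B}=Bel_{\mathbf B'}$.*

Unwinding (1) gives a binary tree with $2^k$ leaves. This alone says little, since for probability functions the tree collapses. The difficulty in proving hardness is that the tree has only one kind of gate, which is monotone, and that all of its leaves must come from a short list of nonnegative masses.

We work with polynomials in Boolean variables, represented by their lists of monomials. Call a multilinear polynomial $f(x_1,\ldots,x_k)$ *positive* if its coefficients are nonnegative, $f(\mathbf 0)>0$, and $f(\mathbf 1)\le1$. It defines a belief function on $S=\{a,b,1,\ldots,k\}$. For $X\subseteq\{1,\ldots,k\}$, the mass of $\{a\}\cup X$ is the coefficient of $\prod_{i\in X}x_i$, and the mass of $\{a,b\}$ is $1-f(\mathbf 1)$.

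To *eliminate* the first variable of a function $f$ is to replace $f$ by $g(f(0,\cdot),f(1,\cdot))$. Let $f_j$ be the result of eliminating $x_1,\ldots,x_j$ in turn, and let $\mathrm{val}(f)=f_k$. Take $B_j=S\setminus\{1,\ldots,j\}$, which is an admissible sequence. By (1) and induction, for $X\subseteq\{j+1,\ldots,k\}$ the number $Bel_j(\{a\}\cup X)$ is the value of $f_j$ at the indicator vector of $X$. Hence
$$Bel_{\mathbf B}(\{a\})=\mathrm{val}(f).$$
Similarly, ruling out several points in one observation eliminates their variables *together*, replacing $f$ by $g(f(\mathbf 0,\cdot),f(\mathbf 1,\cdot))$.

The example suggests a second operation. To *apply* a positive polynomial $c$ is to replace the current function $f$ by $g(c,f)$. A *program* starts with a positive polynomial $c^0$ and eliminates all the variables one at a time. Along the way it applies positive polynomials $c^1,\ldots,c^R$, each involving only variables not yet eliminated. The program is *legal* if $c^0\ge c^1\ge\cdots\ge c^R$ coefficient by coefficient.

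**Lemma 2.3:** *The output of a legal program is $\mathrm{val}(F)$, for a suitable order of the variables of the positive polynomial*
$$F=\sum_{r=0}^{R}(c^r-c^{r+1})\,u_{r+1}\cdots u_R .$$
*Here $c^{R+1}=0$ and $u_1,\ldots,u_R$ are new variables. All values arising in the program lie between $F(\mathbf 0)=c^R(\mathbf 0)$ and $F(\mathbf 1)=c^0(\mathbf 1)$.*

**Proof:** Order the variables as in the program, eliminating $u_r$ where the program applies $c^r$. We claim that after $j$ instructions the current function is $F_j$ with the remaining $u$'s set to 1. This is true initially, and it is preserved when an original variable is eliminated.

Suppose that instruction $j$ applies $c^r$. Setting $u_r=0$ and $u_{r+1}=\cdots=u_R=1$ turns $F$ into $c^r$, which involves no variable eliminated earlier. Since $g(x,x)=x$, the same substitution turns $F_{j-1}$ into $c^r$. So eliminating $u_r$ has the effect of applying $c^r$. The bounds follow from $x\le g(x,y)\le y$. ∎

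Our main technical result is that updating can carry out sums and products exactly. Let $\psi(w_1,\ldots,w_h)$, with $h\ge1$, be a CNF formula, viewed as a function with values 0 and 1. Let $\circ_1,\ldots,\circ_h\in\{+,\times\}$. For $\xi>0$ define
$$T_0=\xi\psi,\qquad T_i(w_{i+1},\ldots,w_h)=T_{i-1}(0,w_{i+1},\ldots,w_h)\circ_iT_{i-1}(1,w_{i+1},\ldots,w_h).$$

**Proposition 2.4:** *From $\psi$ and $\circ_1,\ldots,\circ_h$ we can compute in polynomial time a positive polynomial $f$ with rational coefficients and $f(\mathbf 1)=1/2$, and rationals $\xi>0$ and $q\in(f(\mathbf 0),1/2)$, such that*
$$\mathrm{od}(\mathrm{val}(f))=\mathrm{od}(q)\,(1+T_h).$$

We prove this in the appendix, and derive the theorems from it here.

**Proof of Theorem 2.1:** Deciding the truth of a quantified Boolean formula $Q_hw_h\cdots Q_1w_1\psi$ is PSPACE-complete [SM73]. As in Shamir's arithmetization [Sha92], let $\circ_i$ be $+$ if $Q_i$ is existential and $\times$ if it is universal. Then $T_h>0$ if the formula is true, and $T_h=0$ otherwise. Accordingly, $\mathrm{val}(f)>q$ or $\mathrm{val}(f)=q$. Since PSPACE is closed under complement, both problems are hard.

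For the upper bound, consider the table of all values of $Bel_j$, written as unreduced fractions. One use of (1) at most doubles the length of the integers involved, up to an additive constant. So each table has at most exponential length. Integer addition, subtraction, multiplication, and comparison can be done in logarithmic space. Any bit of table $j$ can therefore be computed in polynomial space, given access to the bits of table $j-1$. We recompute these bits whenever they are needed. The recursion has depth $k$, so the total space is polynomial. ∎

**Proof of Theorem 2.2:** Membership in PSPACE follows by comparing the two final tables. For hardness, take $f$ and $q$ from the preceding reduction. We reduce from the question of whether $\mathrm{val}(f)=q$.

Let $c=f(\mathbf 0)$ and $\varphi(y)=g(c,y)$. By (2), $\varphi$ multiplies $\mathrm{od}(y)-\mathrm{od}(c)$ by $c<1/2$. Since $c<q<1/2$, we can find a polynomially bounded $L\ge0$ such that the iterates of $\varphi$ satisfy $\varphi^{L+1}(1/2)<q\le\varphi^L(1/2)$. For $\tau\in[0,1]$, consider the positive polynomial
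$$F=c+(f(x)-c)\,u\,(1-\tau+\tau u_0)\,u_1\cdots u_L .$$

Let $\mathbf C$ be the sequence of observations that eliminates the $x$'s one at a time, and then all the other variables together. It gives $\{a\}$ belief $\varphi(\mathrm{val}(f))$. Let $\mathbf D$ eliminate the $x$'s and $u$ together, and then $u_0,\ldots,u_L$ one at a time. It gives $\{a\}$ belief
$$G(\tau)=\varphi^L\Big(g\big(\varphi(c+(1-\tau)(\tfrac12-c)),\ \varphi(\tfrac12)\big)\Big).$$
The function $G$ is fractional linear, with $G(0)=\varphi^{L+1}(1/2)$ and $G(1)=\varphi^{L+2}(1/2)$. Hence we can compute in polynomial time a rational $\tau\in[0,1]$ with $G(\tau)=\varphi(q)$.

Both sequences end with $\{a,b\}$, after which observing a superset of $\{a,b\}$ has no effect. Thus the concatenation $\mathbf{CD}$ has the same result as $\mathbf C$, and its reordering $\mathbf{DC}$ has the same result as $\mathbf D$. Both give $\{b\}$ belief 0, since sets not containing $a$ have belief 0 at every step. So they yield the same belief function exactly when $\varphi(\mathrm{val}(f))=\varphi(q)$, that is, when $\mathrm{val}(f)=q$. ∎

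## 3 Iterated updates and approximation

The number $T_h$ above can be doubly exponentially small, so Theorem 2.1 leaves room for a good approximation algorithm. For a fixed $\eta\in(0,1/2)$, the *$\eta$-gap problem* takes $Bel$, an admissible $\mathbf B$, and $A$. It asks for the answer "low" if $Bel_{\mathbf B}(A)\le\eta$ and "high" if $Bel_{\mathbf B}(A)\ge1-\eta$. In other cases either answer is allowed.

**Theorem 3.1:** *For every fixed $\eta\in(0,1/2)$, the $\eta$-gap problem for explicitly given belief functions is #P-hard under polynomial-time Turing reductions.*

Thus, unless #P functions are computable in polynomial time, no polynomial-time algorithm guarantees a constant additive error smaller than that of always answering $1/2$. The next bound needs no complexity assumption.

**Theorem 3.2:** *Fix $\eta\in(0,1/2)$. A randomized algorithm that solves the $\eta$-gap problem with probability at least $2/3$, and has access to $Bel$ only by asking for values $Bel(C)$, must ask for $2^{\Omega(k)}$ values on some instance with $k$ observations and $|S|=k+2$.*

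By (1), $2^k$ values suffice for the exact answer. Both theorems rest on the fact that further updates can magnify a small difference exponentially. For a positive polynomial in $k\ge1$ variables with $f(\mathbf 1)=1$, define
$$\Theta(f)=\prod_{j=1}^kf_{j-1}(0,1,\ldots,1).$$
This is the product of the beliefs $Bel_{j-1}(B_j)$ that the observations have just before they are made.

**Lemma 3.3:** *Let $\mu,\theta,\delta,\eta\in(0,1)$ be rational. Let $f$ be a positive polynomial in $k\ge1$ variables with rational coefficients, $f(\mathbf 1)=1$, and $f(\mathbf 0)\ge\mu$. We can compute in polynomial time a positive polynomial*
$$F=c+\big((1-\kappa(w_1,\ldots,w_t))f(x)-c\big)u_1\cdots u_{t+1}$$
*and an order of its variables such that $\mathrm{val}(F)\ge1-\eta$ if $\Theta(f)\ge(1+\delta)\theta$, and $\mathrm{val}(F)\le\eta$ if $\Theta(f)\le(1-\delta)\theta$. Here $t=O(\log(2/(\delta\eta)))$, and $t$, $c$, $\kappa$, and the order depend only on $k,\mu,\theta,\delta,\eta$.*

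**Proof:** Let $t$ be least with $(2/3)^t\le\delta\eta/8$, and put
$$c=\frac{\delta\eta\,(\mu/2)^{k+1}}{16k\,2^t},\qquad K_{t+1}=1,\qquad K_i=1-w_i+\frac c2K_{i+1},\qquad \kappa=c\theta K_1.$$
Note that $0<K_i\le2$. Our program starts with $(1-\kappa)f$ and eliminates $x_1,\ldots,x_k$. In round $i$, for $i=1,\ldots,t$, it applies the constant $c$ and eliminates $w_i$. Finally it applies $c$ once more. The starting polynomial has nonnegative coefficients and constant term at least $\mu/2\ge c$. So the program is legal, and Lemma 2.3 gives the stated $F$.

Fix $w$, and let $f'=(1-\kappa)f$. On the region $\mu/2\le x\le y\le1$, the partial derivatives of $g$ are nonnegative and have sum $1/(1+x-y)\le2/\mu$. Hence $|f'_j-f_j|\le2c(2/\mu)^j$. The numbers $r_j=1-f'_j(\mathbf 1)$ satisfy $r_0=\kappa$ and
$$r_j=\frac{r_{j-1}}{f'_{j-1}(0,1,\ldots,1)+r_{j-1}}.$$
Since $f_{j-1}(\mathbf 1)=1$, the denominator differs from $f_{j-1}(0,1,\ldots,1)\ge\mu$ by at most $4c(2/\mu)^k$. This is a relative error of at most $\delta/(8k)$. Therefore $r_k$ equals $\kappa/\Theta(f)$ times a factor in $[1-\delta/4,1+\delta/4]$.

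Write the current function before round $i$ as $1-cK_i\nu$, where $\nu>0$ depends on $w_i,\ldots,w_t$. By the preceding estimate, before round 1 we have $\nu\le1-\delta/4$ everywhere in the first case of the lemma, and $1/\nu\le1-\delta/4$ everywhere in the second.

Applying $c$ turns the current function into $1/(1+K_i\nu)$. Let $\nu_0,\nu_1$ be the values of $\nu$ at $w_i=0,1$, and let $K=K_{i+1}$. Eliminating $w_i$ then gives $1-cK\nu'$, where
$$\frac1{\nu'}=cK+\frac{cK+2/\nu_1}{1+(1+cK/2)\nu_0}.$$
Put $J(s)=s(1+s)/2$, and let $0<s\le1$. If $\nu\le s$ everywhere, then $\nu'\le(1+c)J(s)\le J(s)+4c$. If $1/\nu\le s$ everywhere, then $1/\nu'\le4c+2s^2/(1+s)\le J(s)+4c$.

Let $s_0=1-\delta/4$ and $s_{i+1}=J(s_i)$. Since $J$ is 2-Lipschitz on $[0,1]$, the relevant quantity ($\nu$ or $1/\nu$) is at most $s_i+4c(2^i-1)$ after $i$ rounds. This bound stays below 1, because $s_i\le s_0$ and $4c2^t\le\delta\eta/4$. Moreover,
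$$\mathrm{od}(J(s))=\frac{1+s}{2+s}\,\mathrm{od}(s)\le\tfrac23\,\mathrm{od}(s),$$
so $s_t\le(2/3)^t\cdot4/\delta\le\eta/2$. After $t$ rounds we thus have $\nu\le\eta$ in the first case and $1/\nu\le\eta$ in the second. The output is $1/(1+\nu)$, and the lemma follows. ∎

In proving the two theorems we may assume that $\eta$ is rational, by decreasing it.

**Proof of Theorem 3.1:** Counting the satisfying assignments of a CNF formula $\psi$ is #P-complete [Val79]. Apply Proposition 2.4 with every $\circ_i$ equal to $+$. Then $T_h$ is $\xi$ times this count, so it suffices to compute $\mathrm{val}(f)$ to polynomially many binary places.

Suppose that $f$ has $k$ variables, and let $f^+=f+x_{k+1}/2$ and $f^-=f+1/2$. The first $k$ factors of $\Theta(f^+)$ are those of $\Theta(f^-)$, and the last is $\mathrm{val}(f)$. So $\mathrm{val}(f)=\Theta(f^+)/\Theta(f^-)$. Both products are at least $f(\mathbf 0)^{k+1}$, so it suffices to compute each of them to polynomially many places.

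We do this by bisection on $\theta$, giving the gap oracle the instance from Lemma 3.3. The answer "high" implies $\Theta>(1-\delta)\theta$, and "low" implies $\Theta<(1+\delta)\theta$. With $\delta=2^{-p}$, a total of $p$ queries determines $\Theta$ to within $2^{1-p}$. ∎

**Proof of Theorem 3.2:** Let
$$f=\tfrac14+2^{-n-2}\prod_{i=1}^n(1+x_i)+\tfrac12x_1\cdots x_n .$$
For $\omega\in\{0,1\}^n\setminus\{\mathbf 1\}$, obtain $f^\omega$ by adding $2^{-n-2}$ to the value of $f$ at $\omega$. The indicator of a point is a multilinear polynomial with coefficients in $\{0,1,-1\}$, so $f^\omega$ is positive. All these polynomials have value 1 at $\mathbf 1$, and values in $[1/4,1/2]$ elsewhere.

Suppose that the last zero of $\omega$ is in position $j$. The $j$th factor of $\Theta$ is computed from the values at the points whose last zero is in position $j$, and the other factors do not involve $\omega$. Both partial derivatives of $g$ are at least $1/4$ when $1/4\le x\le y\le1/2$. So passing from $f$ to $f^\omega$ increases the $j$th factor by at least $4^{1-j}2^{-n-2}\ge2^{-3n}$. It follows that $\Theta(f^\omega)\ge(1+2^{-3n})\Theta(f)$.

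Apply Lemma 3.3 with $\mu=1/4$, $\delta=2^{-3n-2}$, and $\theta=\Theta(f)/(1-\delta)$. We get a low instance $F$ and high instances $F^\omega$, all with the same $O(n)$ observations. By the form of $F$, any one query distinguishes $F$ from at most one $F^\omega$.

Consider an algorithm that makes at most $Q$ queries. When it runs on $F$, there is some $\omega$ for which it makes a distinguishing query with probability at most $Q/(2^n-1)$. To be correct on both $F$ and $F^\omega$, it must do so with probability at least $1/3$. Hence $Q\ge(2^n-1)/3$. Adding unused variables gives instances for every sufficiently large $k$, with $n=\Omega(k)$. ∎

## 4 Conclusions

Fagin and Halpern suggest that summarizing a set of probability functions by a belief function may make computation easier, at the price of lost information. When the summary is repeated after every observation, the worst-case computation becomes much harder as well. An agent who keeps her original mass function and the intersection of her observations can answer each query in polynomial time. This is a computational argument for keeping the prior, or for a representation such as that of [Chr95].

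Our reductions use large focal sets and exponentially small masses. We have not determined what happens when the focal sets have bounded size or the masses are written in unary. We also leave open the exact complexity of the gap problem, which is #P-hard and solvable in polynomial space.

## Appendix: Proof of Proposition 2.4

We construct a *reference* program, all of whose values we can compute, and perturb it so that the perturbations carry out the arithmetic. Computing with small perturbations is familiar from hardness proofs for problems over the reals (see, e.g., [MS21]). Here the unwanted terms must cancel exactly, while the masses remain nonnegative and few. We need two lemmas.

By (2), applying $c_L,c_{L-1},\ldots,c_1$ in this order transforms the odds by
$$o\ \mapsto\ \sum_{r=1}^Lc_1\cdots c_r\ +\ (c_1\cdots c_L)\,o.\tag{3}$$
The first lemma lets us prescribe any small change in the additive term, while leaving the multiplier fixed.

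**Lemma A.1:** *Let $N\ge1$ and $L=2N+2$, and let $\gamma_1,\ldots,\gamma_L,\varepsilon$ be positive rationals. In polynomial time we can compute a rational $\rho>0$ and positive rational-valued functions $U^*,V$ on $\{1,\ldots,N\}$ with the following property. Given rationals $U(\ell,w)$, for $\ell\in\{1,\ldots,N\}$ and $w\in\{0,1\}$, with $|U(\ell,w)-U^*(\ell)|\le\rho$, we can compute in polynomial time affine functions $c_r(\ell,w)$ such that*

1. *the coefficients of $c_r-\gamma_r\ell$ have absolute value at most $\varepsilon$;*
2. *$\sum_{r=1}^Lc_1\cdots c_r=U(\ell,w)$ and $c_1\cdots c_L=V(\ell)$ at all these points $(\ell,w)$.*

**Proof:** Let $\pi_r=\gamma_1\cdots\gamma_r$ and $U^*(\ell)=\sum_{r=1}^L\pi_r\ell^r$. Write
$$\prod_{\ell=1}^N(X-\ell^2)=\sum_{j=1}^{N+1}a_jX^{j-1}.$$
The roots are positive, so no $a_j$ is zero. For a small $\kappa>0$, put $\kappa_j=\kappa a_j/\pi_{2j-1}$ and $\rho=\kappa^2$. With $p_0=1$ and unknowns $p_1,\ldots,p_L$, set
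$$c_{2j-1}=\frac{p_{2j-1}}{p_{2j-2}}(\ell+\kappa_jw),\qquad c_{2j}=\frac{p_{2j}}{p_{2j-1}}(\ell+\kappa_j(1-w)).$$
For Boolean $w$ we have $(\ell+\kappa_jw)(\ell+\kappa_j(1-w))=\ell(\ell+\kappa_j)$. Let $P_j=\prod_{i\le j}\ell(\ell+\kappa_i)$. Then $c_1\cdots c_L=p_LP_{N+1}$, and $\sum_rc_1\cdots c_r=E(\ell)+\kappa wE'(\ell)$, where
$$E=\sum_{j=1}^{N+1}(p_{2j-1}\ell P_{j-1}+p_{2j}P_j),\qquad E'=\sum_{j=1}^{N+1}\frac{p_{2j-1}}{\pi_{2j-1}}a_jP_{j-1}.$$
Fix $p_{L-1}=\pi_{L-1}$ and $p_L=\pi_L$, and let $V=\pi_LP_{N+1}$. It remains to solve the linear system
$$E(\ell)=U(\ell,0),\qquad E'(\ell)=\frac{U(\ell,1)-U(\ell,0)}{\kappa}\qquad(1\le\ell\le N)$$
for $p_1,\ldots,p_{2N}$.

The entries of its matrix $M_\kappa$ are polynomials in $\kappa$. At $\kappa=0$ we have $P_j=\ell^{2j}$. The forms $E'(\ell)$ involve only the odd unknowns, and at $\kappa=0$ their matrix is a Vandermonde matrix with columns scaled by nonzero numbers. The matrix $(\ell^{2j})$ of the even unknowns in the forms $E(\ell)$ is also nonsingular. So $M_0$ is block triangular and invertible.

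At $\kappa=0$ and $p=\pi$, we have $E=U^*$ and $E'=0$. The right-hand sides of the system are within $2\kappa$ of these values when $\kappa\le1$. All the polynomials in $\kappa$ involved, and $M_0^{-1}$, can be computed in polynomial time. Hence we can compute a number $C$ of polynomial length, independent of $U$, such that for $\kappa\le1/C$ we have $\|M_\kappa^{-1}\|\le2\|M_0^{-1}\|$ and the solution satisfies $|p_r-\pi_r|\le C\kappa$. A sufficiently small $\kappa$ of polynomial length now makes the $p_r$ and $V$ positive and gives part 1. ∎

For the second lemma, consider a binary tree with two labelings by numbers in $(0,1)$, called *reference* and *actual*. In each, the label of a parent is $g$ of the labels of its left and right children. The *ratio* at a node is its actual odds divided by its reference odds. A node *carries* the pair $(P,Q)$ if its ratio is $P/Q$.

Let the children of a node have reference labels $v_0,v_1$, and put $\lambda_0=1/(1-v_0)$ and $\lambda_1=1/v_1$. Both multipliers exceed 1. The following rule holds for all $P,Q,D>0$; we call $D$ the *pivot*.

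> **Splitting rule.** If the left child carries $(D,\ D+\lambda_0(Q-D))$ and the right child carries $(D+\lambda_1(P-D),\ D)$, then the parent carries $(P,Q)$.

Indeed, the actual labels of the children are then $v_0D/Q$ and $1-(1-v_1)D/P$, and the conclusion follows from (2).

**Lemma A.2:** *Consider a complete binary tree of depth four with rational reference labels, and let $\circ\in\{+,\times\}$. With a bounded number of arithmetic operations on these labels we can compute, for each leaf $\omega$, an affine map $(\alpha,\beta)\mapsto(\alpha_\omega,\beta_\omega)$ with the following property. Suppose that each leaf $\omega$ carries $(1+\alpha_\omega t_j,\ 1+\beta_\omega t_j)$, where $j=0$ for left children and $j=1$ for right children. Then the root carries*
$$(1+\alpha T,\ 1+\beta T),\qquad T=t_0\circ t_1,$$
*provided that $|t_0|,|t_1|\le2^{-C\sigma}$. Here $\sigma$ bounds the lengths of the reference labels, $|\alpha|,|\beta|\le2^\sigma$, and $C$ is an absolute constant.*

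**Proof:** We apply the splitting rule from the root downward.

*First level.* Use pivot 1. Each child receives a pair consisting, in some order, of 1 and $1+eT$, where $e$ is $\lambda_0\beta$ or $\lambda_1\alpha$. Below this child, put $(u,u')=(et_0,et_1)$ if $\circ$ is $+$, and $(u,u')=(t_0,et_1)$ if it is $\times$. Then $eT=u\circ u'$. We treat $u,u'$ as indeterminates, so that all further coefficients depend on the reference labels alone.

*Second level.* Use pivot $X=1-u$. Each new pair consists of $X$ and $X+\lambda(Y-X)$, where $\lambda>1$ and $Y$ is 1 or $1+(u\circ u')$. Write this second member as $Z+Z'u'$, with $Z,Z'$ affine in $u$. Then $Z-X$ is $\lambda u$ or $2\lambda u$.

*Third level.* Use pivot $D=X(1+\mu u')$, with $\mu$ to be chosen. One child receives $D$ and a polynomial of the form $X(1+\mu'u')$. The other, whose multiplier we now call $\lambda$, receives $D$ and
$$D+\lambda(Z+Z'u'-D)=X'+\big(\lambda Z'-(\lambda-1)\mu X\big)u',$$
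where $X'=X+\lambda(Z-X)$. The polynomials $X$ and $X'$ are distinct and have constant term 1, so they form a basis of the affine functions of $u$. Write $\lambda Z'=\mu_1X+\mu_2X'$, and choose $\mu=\mu_1/(\lambda-1)$. The displayed polynomial becomes $X'(1+\mu_2u')$.

*Fourth level.* Every pair now has the form $(X_1Y_1,X_2Y_2)$, with $X_i$ affine in $u$ and $Y_i$ affine in $u'$, all with constant term 1. Use pivot $X_1Y_2$. After cancelling common factors, the left and right children receive
$$(X_1,\ X_1+\lambda_0(X_2-X_1))\qquad\text{and}\qquad(Y_2+\lambda_1(Y_1-Y_2),\ Y_2).$$
These pairs have the required form. Their coefficients of $t_0$ or $t_1$ are constants or constant multiples of $e$, and so are affine in $(\alpha,\beta)$.

Every polynomial used above has, in $t_0,t_1$, bounded degree, constant term 1, and coefficients of size $2^{O(\sigma)}$. For suitable $C$ they all take positive values, which justifies each split and cancellation. ∎

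We now prove the proposition. Call a rational *short* if it can be computed in time polynomial in $h$ and the size of $\psi$.

Let $n=4h$. We use variables $z_1,\ldots,z_n$, divided into $h$ consecutive *blocks* of four, and identify $w_i$ with $z_{4i-3}$. An *arithmetic formula* is a complete binary tree with $+$ or $\times$ at each internal node, and an affine function of a single $z_j$, possibly constant, at each leaf. We also use variables $y_1,\ldots,y_d$, where $d=4H+1$. Here $H$ is the depth of two arithmetic formulas described in Step 3. It is logarithmic in the input size and depends only on $h$ and $\psi$.

**Step 1: A family of legal programs.** Put
$$N=2^d(n+1),\qquad L=2N+2,\qquad R=(h+1)L,\qquad \gamma=\frac1{2N(R+1)},$$
and
$$\ell_0=\Big(1+\sum_{j=1}^nz_j\Big)\prod_{j=1}^d(1+y_j),\qquad \ell_i=1+\sum_{j\ge4i-3}z_j\quad(1\le i\le h).$$
The integer $N$ is polynomially bounded. Each $\ell_i$ takes values in $\{1,\ldots,N\}$, all its nonzero coefficients are 1, and the monomials of $\ell_{i+1}$ are among those of $\ell_i$.

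Our programs start with $(R+1)\gamma\ell_0$, whose value at $\mathbf 1$ is $1/2$, and have phases $0,\ldots,h$. Phase $i$ begins with an *adjustment*, which applies polynomials $c_L,\ldots,c_1$. It then eliminates $y_1,\ldots,y_d$ if $i=0$, and the variables of block $i$ otherwise, in increasing order of index.

The adjustment in phase $i$ comes from Lemma A.1, with $\gamma_r=((h-i)L+r)\gamma$ and $\varepsilon=\gamma/(6\cdot4^d)$. Let $\rho_i,U^*_i,V_i$ be the data given by the lemma.

- For $i\ge1$, we choose a function $U$ within $\rho_i$ of $U^*_i$, and substitute $\ell=\ell_i$ and $w=0$.
- For $i=0$, we choose, separately for each $y\in\{0,1\}^d$, a function $U_y$ within $\rho_0$ of $U^*_0$ and an index $j(y)$. We substitute $\ell=\ell_0(y,z)$ and $w=z_{j(y)}$, and let $c_r(y,z)$ be the multilinear polynomial that agrees with the result for every $y$.

We claim that every such program is legal. In phase 0, for each fixed $y$, the difference $c_r-\gamma_r\ell_0$ is affine in $z$, with coefficients at most $(2^d+1)\varepsilon$ in absolute value. Each of its coefficients as a polynomial in $(y,z)$ is a signed sum of at most $2^d$ such numbers. So it involves only monomials of $\ell_0$, with coefficients at most $\gamma/3$ in absolute value. The corresponding statement for $c_r-\gamma_r\ell_i$ in phase $i\ge1$ is immediate. In order of application, the numbers $\gamma_r$ are $R\gamma,(R-1)\gamma,\ldots,\gamma$, and the claim follows.

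By Lemma 2.3, all values lie in $(0,1/2]$. By (3), adjustment $i$ acts on the odds as $o\mapsto U+V_i\,o$.

**Step 2: The reference program.** In phase 0 take $U_y=U^*_0$ and $j(y)=1$. After the adjustment, the current function depends only on $y$ and the number of $z$'s equal to 1. Elimination preserves this symmetry in the remaining $z$'s.

Inductively, the odds at the start of phase $i\ge1$ are a function $o(\ell_i)$. For each value $\ell$ taken by $\ell_i$, choose $U(\ell,0)=U(\ell,1)$ in $[U_i^*(\ell),U_i^*(\ell)+\rho_i]$ so that $U(\ell,0)+V_i(\ell)o(\ell)$ is an integer multiple of $\rho_i$. For other $\ell$, take $U=U^*_i$.

This rounding keeps all reference values short. After adjustment $i\ge1$, the odds are multiples of $\rho_i$ in $(0,1]$, so their length is bounded independently of the earlier phases. After adjustment 0 they are short by (3). Each adjustment is followed by only logarithmically many eliminations, each of which at most doubles the lengths, up to an additive constant. By symmetry, there are only polynomially many values to compute.

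Let $q$ be the output of the reference program. The *actual* program will differ from it only in the adjustment of phase 0. Ratios below compare these two programs.

**Step 3: The ratio needed after phase 0.** We define functions $\alpha_i,\beta_i$ of $z_{4i+1},\ldots,z_n$, starting from $(\alpha_h,\beta_h)=(1,0)$. The aim is that the ratio after phase $i$ be
$$\frac{1+\alpha_iT_i}{1+\beta_iT_i}.\tag{4}$$

Let $i\ge1$, and fix $z_{4i+1},\ldots,z_n$. The four eliminations of phase $i$ form a tree of depth four, in which a leaf is a left child exactly when $w_i=0$. Apply Lemma A.2 to it, with operation $\circ_i$, coefficients $(\alpha_i,\beta_i)$, and $t_j=T_{i-1}(j,w_{i+1},\ldots,w_h)$. This gives ratios $(1+\alpha T_{i-1})/(1+\beta T_{i-1})$ which, if attained just after adjustment $i$, imply (4).

That adjustment is the same affine map in both programs. If it takes reference odds $o$ to $o'$, then it takes a ratio $r$ to $1+\vartheta(r-1)$, where $\vartheta=V_i\,o/o'>0$. We therefore put
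$$\alpha_{i-1}=\beta+(\alpha-\beta)/\vartheta,\qquad\beta_{i-1}=\beta.$$
Altogether, we have
$$(\alpha_{i-1},\beta_{i-1},1)^{\top}=M_i\,(\alpha_i,\beta_i,1)^{\top},$$
where the $3\times3$ matrix $M_i$ has short entries and depends only on block $i$ and on $s_i=\sum_{j>4i}z_j$.

In particular, all the $|\alpha_i|$ and $|\beta_i|$ have a common short upper bound. Also $0\le T_i\le2^i\xi$ whenever $2^h\xi\le1$. So there is a short $\xi_0>0$ such that, for $\xi\le\xi_0$, the smallness condition of Lemma A.2 holds in all these applications. For such $\xi$, if (4) holds for $i=0$ and all $z$, then it holds for $i=h$.

Next we express $\alpha_0\psi$ and $\beta_0\psi$ by arithmetic formulas of logarithmic depth. By interpolation, an entry of $M_i$ is a sum over the 16 settings of block $i$ and the possible values $s$ of $s_i$. Each term is a short constant times four literals times $\prod_{s'\ne s}(s_i-s')$, where $s'$ also ranges over the possible values of $s_i$. We evaluate these sums and products, and the matrix product $M_1\cdots M_h$, by balanced trees. We write $\psi$ as the product over its clauses of $1-\prod(1-\text{literal})$.

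Padding by additions of zero makes both formulas complete and of the same depth $H$. Their shapes do not depend on the values of the constants, so $H$ can indeed be fixed before Step 1.

**Step 4: Producing this ratio.** We rescale the two formulas by a parameter $\tau\in(0,1)$. Give the root exponent $2^H$. A sum passes its exponent to both children, and a product passes half of it to each. Multiply each leaf by $\tau$ raised to its exponent. The value at every node is then multiplied by $\tau$ raised to that node's exponent, which is a positive integer. With $\xi=\tau^{2^H}$, the rescaled formulas compute $\alpha_0T_0$ and $\beta_0T_0$.

Fix $z$, and let $s=\sum_jz_j$. The eliminations of phase 0 form a tree of depth $4H+1$, whose leaves are the vectors $y$ and whose reference labels depend on $z$ only through $s$. We want its root to carry $(1+\alpha_0T_0,\ 1+\beta_0T_0)$. By the splitting rule with pivot 1, it suffices that the children of the root carry
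$$(1,\ 1+\lambda_0\beta_0T_0)\qquad\text{and}\qquad(1+\lambda_1\alpha_0T_0,\ 1).$$
Below the left child, apply Lemma A.2 repeatedly along the formula for $\beta_0T_0$, starting with coefficients $(0,\lambda_0)$ and using four levels of the tree for each level of the formula. Below the right child, do the same with the formula for $\alpha_0T_0$ and coefficients $(\lambda_1,0)$.

Each $y$ is thereby assigned a leaf of one of the formulas, independently of $z$. This leaf is an affine function $t_y$ of one variable, which we take as $z_{j(y)}$. We also obtain short numbers $\alpha_{y,s},\beta_{y,s}$, independent of $\tau$, such that it suffices for $y$ to carry
$$\big(1+\alpha_{y,s}t_y(z_{j(y)}),\ 1+\beta_{y,s}t_y(z_{j(y)})\big).$$

Let $o_{y,s}$ be the reference odds at $y$ just after adjustment 0, and let $|y|$ be the number of ones in $y$. For $\ell=2^{|y|}(1+s)$ with $0\le s\le n$, define
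$$U_y(\ell,w)=U_0^*(\ell)+o_{y,s}\left(\frac{1+\alpha_{y,s}t_y(w)}{1+\beta_{y,s}t_y(w)}-1\right).$$
For other $\ell$, let $U_y=U_0^*$. The two programs have the same starting polynomial and the same multiplier $V_0$, so this choice gives exactly the required ratio at $y$.

It remains to choose $\tau$. The unscaled formulas have polynomial size and short constants. Hence every node of the rescaled formulas has absolute value at most $C'\tau$, for a short $C'$ independent of $z$ and $\tau$. We can therefore choose a short $\tau>0$ so small that:

- the split at the root and all applications of Lemma A.2 in this step are valid;
- $|U_y-U_0^*|\le\rho_0$ for every $y$;
- $\xi\le\xi_0$.

Since $2^H$ is polynomially bounded, $\xi$ and the values of the $U_y$ are short.

The actual program is now legal by Step 1, and it satisfies (4) for $i=0$. By Step 3, its output has odds $\mathrm{od}(q)(1+T_h)$. Let $f$ be the positive polynomial obtained from it by Lemma 2.3. It has at most $(R+1)N$ monomials, its coefficients are short, and $f(\mathbf 1)=1/2$.

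Finally, let $f^\circ$ be the polynomial obtained from the reference program. The two programs have the same starting polynomial and the same last applied polynomial, so $f^\circ(\mathbf 0)=f(\mathbf 0)<1/2=f^\circ(\mathbf 1)$. Since $g$ is strictly increasing in each argument, $q=\mathrm{val}(f^\circ)$ lies strictly between these two numbers. ∎
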